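# The Range at Which a Second Odor Spot Can Trap a Bilateral Searcher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher that steers by comparing two odor sensors can be held near one source by a second source that it can barely smell. Riman, Victor, Boie and Ermentrout saw this numerically in their constant-speed bilateral model. We determine how far away the second source can be, for two Gaussian spots, fixed forward-pointing sensors and large turning sensitivity $\beta$. The supremum of the separations $d$ at which a positive-measure set of trajectories stays within $d/2$ of the first spot is $l+\sqrt{cK+\gamma+o(1)}$. Here $l$ is the sensor length, $K$ is a fixed multiple of $\beta$, and $c,\gamma$ are explicit. Stable periodic orbits achieve the same asymptotic range. The range therefore has order $\sqrt\beta$, although a spot on its own cannot turn the searcher back from beyond a distance of order $\sqrt{\log\beta}$. We also prove that a stable periodic orbit exists at every separation in an explicit interval whose length has order $\sqrt\beta$.

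## 1. Introduction

Many animals approach an odor source by turning toward whichever of two sensors reports the higher concentration. Rats [6] and fly larvae [5], among others, make use of such bilateral information. Natural environments seldom contain just one source, so it is useful to know how far away a source has to be before it can be ignored.

Two-sensor steering has been modeled for trail-following ants [2] and for Braitenberg vehicles near a single stimulus, where periodic trajectories can occur [7, 8]. Circular and figure-eight orbits have also been found for a chemotactic colloid near one source [10]. The closest work to ours is that of Riman, Victor, Boie and Ermentrout [9], whose model we use. They found no attractor at an isolated Gaussian spot. Their computations showed, however, that a second spot can create a stable periodic orbit around the first [9, Section 5]. For equal spots this happened in a narrow range of separations near $2.5$ spot widths. For unequal spots it happened at $5$ widths, where the second spot contributes a concentration of only $e^{-25}$. We know of no published proof of this effect and no published bound on its range.

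Here we find that range in the limit of large sensitivity, with the forward-pointing sensors and the spot amplitudes held fixed. We construct stable periodic orbits around the first spot at separations of order $\sqrt\beta$. We then show that the construction cannot be improved: if the largest of these separations is exceeded by any fixed multiple of $\beta^{-1/2}$, almost no trajectory remains within half the separation of that spot. Trajectories that commute between the two spots are outside the scope of these statements.

The mechanism is as follows. On its way in, the searcher aims at the first spot with exponentially small error. On its way out, the error is amplified, and the searcher turns back only if the error is large enough. A remote spot can supply the missing error. This is a delayed loss of stability cut short by an imperfection, an idea familiar from slow passage problems [3, 4]. Our reduction to a circle map through a Melnikov-type integral follows the approach to forced homoclinic loops in [1, 11]. We borrow these ideas, but prove all the estimates we need.

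Section 2 gives the model and the results. Section 3 studies the turn at a single spot, and Section 4 adds the second spot. Section 5 constructs the periodic orbits, and Section 6 proves the matching impossibility result.

## 2. The Model

The dimensionless model of [9] for the position $(x,y)$ and heading $\theta$ is
$$
\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad \dot\theta=\beta\,[C_L-C_R], \tag{2.1}
$$
where $C_{L,R}=C(x+l\cos(\theta\pm\phi),\,y+l\sin(\theta\pm\phi))$. We take
$$
C(x,y)=e^{-x^2-y^2}+A\,e^{-(x-d)^2-y^2}.
$$
The sensor length $l>0$, the sensor angle $\phi\in(0,\pi/2)$ and the amplitude ratio $A>0$ are fixed throughout.

Write $r=\sqrt{x^2+y^2}$. A trajectory is *trapped* if $r(t)\le d/2$ for all large $t$. A periodic orbit is *stable* if both nontrivial Floquet multipliers lie inside the unit circle. A stable periodic orbit in $r<d/2$ traps an open set of initial conditions, and it persists under small changes of the parameters.

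### 2.1. Main results

Put
$$
a=l\cos\phi,\qquad b=l\sin\phi,\qquad K=4be^{-b^2}\beta,
$$
$$
f(u)=e^{-(u+a)^2},\qquad \Phi(u)=\int_0^u t f(t)\,dt .
$$
Since $a>0$, we have $\Phi(-u)>\Phi(u)>0$ for $0<u\le\infty$. Define
$$
c=\Phi(+\infty)=\tfrac12\big(e^{-a^2}-\sqrt\pi\,a\operatorname{erfc}a\big),
$$
$$
\nu=c\,e^{a^2}\cos^2\phi,\qquad \gamma=l^2+2\nu+\tfrac12\log\frac{\pi\nu A^2}{2}.
$$

**Theorem 2.1.** *For every $\epsilon>0$, the following hold for all sufficiently large $\beta$.*

*(i) For every $d\ge l+\sqrt{cK+\gamma+\epsilon}$, the initial conditions of trapped trajectories have Lebesgue measure zero.*

*(ii) For all $d$ in some nonempty open interval above $l+\sqrt{cK+\gamma-\epsilon}$, there is a stable periodic orbit in $r<d/2$.*

*Hence the supremum of the separations that trap a set of positive measure is $l+\sqrt{cK+\gamma+o(1)}$. The same formula holds for the separations that give a stable periodic orbit in $r<d/2$.*

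The interval in (ii) is short. Our second result shows that a fixed fraction of the range needs no tuning. Let
$$
J(R)=\int_0^\pi\frac{2b\sin\xi\;e^{R^2+2aR\cos\xi+a^2}}{R\,\sinh(2bR\sin\xi)}\,d\xi,\qquad R>0 .
$$
Because $\log\sinh$ is concave, the integrand is strictly log-convex in $R$. So $J$ is strictly convex, and it tends to infinity as $R\to0$ and as $R\to\infty$. Let $R_*$ be its minimizer and put $s_*=\Phi(R_*)\in(0,c)$.

**Theorem 2.2.** *Let $0<s_1<s_2<s_*$. For all sufficiently large $\beta$ and every $d\in[\sqrt{s_1K},\sqrt{s_2K}]$, there is a stable periodic orbit in $r<d/2$. It is symmetric about the $x$-axis, and its largest distance $R$ from the origin satisfies $\Phi(R)=d^2/K+o(1)$.*

### 2.2. Body coordinates

The change of variables $u=x\cos\theta+y\sin\theta$, $w=x\sin\theta-y\cos\theta$ preserves volume. It gives $r^2=u^2+w^2$, $r\dot r=u$, and
$$
\dot u=1-\kappa w,\qquad \dot w=\kappa u,\qquad \dot\theta=\kappa,\qquad \kappa=k+p. \tag{2.2}
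$$
The first spot contributes
$$
k=Kf(u)g(w),\qquad g(w)=e^{-w^2}\frac{\sinh 2bw}{2b}.
$$
With $\eta=e^{-d^2}$, the second contributes
$$
p=A\beta\eta\sum_\pm\pm\exp\big\{-(u+a)^2-(w\mp b)^2+2d(u+a)\cos\theta+2d(w\mp b)\sin\theta\big\}. \tag{2.3}
$$
Reflection in the $x$-axis is the symmetry $(u,w,\theta)\mapsto(u,-w,-\theta)$.

As in [9], let $\psi$ be the polar angle and $\xi=\theta-\psi$. Then $u=r\cos\xi$, $w=r\sin\xi$, and
$$
\dot r=\cos\xi,\qquad \dot\psi=\frac{\sin\xi}{r},\qquad \dot\xi=(K\Gamma-1)\frac{\sin\xi}{r}+p. \tag{2.4}
$$
Here $\Gamma(r,\xi)=r^2f(u)g(w)/w$ is smooth and positive for $r>0$, and $J(R)=\int_0^\pi d\xi/\Gamma(R,\xi)$.

The vector field (2.2) is $X=\partial_u+\kappa\Omega$, where $\Omega=-w\partial_u+u\partial_w+\partial_\theta$ is divergence free. For $w\neq0$ let $\varrho=e^{2au}/|\sinh 2bw|$. On each side of $w=0$, the product $\varrho k$ depends only on $r$, so $\Omega(\varrho k)=0$. Therefore
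$$
\varrho^{-1}\operatorname{div}(\varrho X)=2a+\Omega p-2p\,(aw+bu\coth 2bw). \tag{2.5}
$$

### 2.3. Orders of magnitude

It is enough to argue along sequences $K\to\infty$, $d=d(K)$, for which
$$
d^2/K\to s\in(0,\infty].
$$
All assertions below are for large $K$. A quantity is *moderate* if its size is at most $e^{o(K)}$. It is *negligible* if its size is $O(e^{-\epsilon K})$ for some fixed $\epsilon>0$. These bounds are always uniform in the initial data under consideration. The product of a moderate and a negligible quantity is negligible. We write $Y_1\asymp Y_2$ if $Y_1/Y_2$ lies between positive constants.

Put $\bar r=2\sqrt{\log K}$, and let $P$ be the maximum of $|p|+|\nabla p|$ over $r\le2\bar r$. By (2.3),
$$
P\le e^{-(1+o(1))d^2}.
$$
In particular, $P/\eta$ is moderate if $s<\infty$.

**Lemma 2.3.** *We have $\dot u\ge1/2$ for $\bar r\le r\le d/2$, and for all $r\ge\bar r$ if $p$ is omitted. Every trapped trajectory satisfies $r<\bar r$ for all large $t$.*

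*Proof.* In these regions $|\kappa w|\le\beta(1+A)re^{-(r-l)^2}\le K^{-3+o(1)}$. Since $r\dot r=u$, a trajectory with $\bar r\le r\le d/2$ and $u\ge0$ leaves $r\le d/2$. At late times, a trapped trajectory must therefore enter $r<\bar r$, and it cannot reach $r=\bar r$ again. ∎

Finally, fix $\delta\in(0,1)$ with $\Phi(\delta)<s$. Our section $\Sigma$ consists of states with $u=\delta$ and $w$ negligible. On it we use the coordinates $(q,\theta)$, where
$$
q=e^{-K\Phi(\delta)}w
$$
is called the *offset*. In the linear approximation with $p=0$, the offset is the signed distance by which the searcher has just missed the origin.

## 3. A Single Spot

In this section $p=0$, except where Lemma 3.2(i) says otherwise. We follow a searcher that has just passed the spot and ask whether it comes back.

### 3.1. Excursions

Start on $\Sigma$ with $q\ne0$, and let $w_0$ be the initial value of $w$. Let $T(q)\le\infty$ be the first positive time at which $w=w_0$. If $T(q)$ is finite, we say that $q$ *returns*. We then call the arc over $[0,T]$ an *excursion* and set $\Theta(q)=\theta(T)-\theta(0)$. The function $\Theta$ is odd and does not depend on $\theta(0)$. In proofs with $p=0$ we may take $q>0$, so that $w>0$ for all time.

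We use the following identity, which holds with $p$ included:
$$
\frac{d}{dt}\tanh bw=Kuf(r)e^{2a(r-u)}\tanh bw+bup\operatorname{sech}^2bw. \tag{3.1}
$$

**Lemma 3.1.** *Up to time $T(q)$ we have $r\ge\delta$. If $q$ returns, then $r<\bar r$ on the excursion, $u(T)\le-\delta$, and $T\le\bar r(1+|\Theta|)$. The returning offsets form an open set on which $T$ and $\Theta$ are smooth. Moreover, $|\Theta|\to\infty$ as $q$ approaches a nonzero offset that does not return.*

*Proof.* By (3.1), the function $H=\log\tanh bw+\frac K2e^{-a^2-r^2}$ satisfies
$$
\dot H=Ku\,e^{-a^2-r^2}(e^{-2au}-1)\le0 .
$$
Up to time $T$ we have $w\ge w_0$, and hence $r\ge r(0)$. At time $T$ this gives $|u|\ge\delta$, while $\dot w\le0$ gives $u\le0$. The return is thus transversal, which proves openness and smoothness.

If $r$ reached $\bar r$ before time $T$, then $w$ would increase from then on by Lemma 2.3, and $q$ would not return. While $r\le\bar r$, integration of $\dot u=1-w\dot\theta$ gives
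$$
t\le\bar r\,\big(1+\theta(t)-\theta(0)\big). \tag{3.2}
$$
Suppose $q_n\to q>0$ with $\Theta(q_n)$ bounded. Then the times $T(q_n)$ have a finite limit point. At that time the trajectory from $q$ has $w=w_0$ and $u\le-\delta$, so $q$ returns. ∎

### 3.2. The escape threshold

Put $q_*=b^{-1}e^{-cK}$.

**Lemma 3.2.** *Fix $\epsilon\in(0,1)$.*

*(i) If $|q|\le(1-\epsilon)q_*$, then the trajectory reaches $r=\bar r$ with $u>0$ throughout. This remains true with $p$ included, provided $s\ge c$.*

*(ii) The offset $q=(1+\epsilon)q_*$ returns, and $\Theta(q)\le\pi+o(1)$.*

*Proof.* Let $\tau(r)=K(c-\Phi(r))>0$ and $Z=e^{\tau(r)}\tanh bw$. Initially $Z=(1+o(1))q/q_*$. While $u>0$, (3.1) gives
$$
\frac{dZ}{dr}=|\tau'(r)|\big(e^{2a(r-u)}-1\big)Z+b\,r\,e^{\tau}p\operatorname{sech}^2bw. \tag{3.3}
$$

(i) Note that $\omega:=\sup_{r\ge\delta}e^{-\tau(r)}/r\to0$. As long as $u>0$ and $|Z|\le1-\epsilon/2$, we have $w=O(e^{-\tau})$. Hence $w/r=O(\omega)$, so $u\ge r/2$, and
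$$
0\le r-u\le w^2/r=O(\omega e^{-\tau}).
$$
The first term in (3.3) therefore has integral $O(\omega)$. The integral of the second is at most $b\bar r^2e^{K(c-\Phi(\delta))}P$, which is negligible. So $Z$ changes by $o(1)$, and both conditions persist until $r=\bar r$.

(ii) Now $Z$ is nondecreasing while $u>0$. Since $Z<e^\tau$ and $\tau(r)\le Kf(r)/2$, the outgoing leg stays in the set
$$
\{r\ge\delta:\ Kf(r)\ge2\log(1+\epsilon/2)\}\subset[\delta,\bar r).
$$
The minimum $\Lambda$ of $Kr^2f(r)$ on this set tends to infinity. Since $k\ge Kf(r)w$, on this set we have
$$
\dot\xi=k-w/r^2\ge(1-\Lambda^{-1})\dot\theta>0 .
$$
Once $\xi$ passes $\pi/2$, the radius decreases. By Lemma 3.1, the trajectory then stays in the same set up to time $T$. Since $0<\xi<\pi$, it turns through at most $\pi/(1-\Lambda^{-1})$. By (3.2), $T$ is finite. ∎

### 3.3. Dependence on the offset

Suppose $s<\infty$. We call $q$ *admissible* if
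$$
\big|\log(|q|/\eta)\big|\le K^{3/4},\qquad q\text{ returns},\qquad |\Theta(q)|\le4\pi .
$$
A direct use of Gronwall's inequality would let errors grow exponentially in $K$, which is too much for our purposes. The next lemma gives a better bound, even near the escape threshold.

**Lemma 3.3.** *For admissible $q$, the linearized flow in the coordinates $(u,\log|w|,\theta)$ between any two times in $[0,T]$ is moderate. The first two derivatives of $T$, $u(T)$ and $\Theta$ with respect to $q/\eta$ are moderate.*

*Proof.* Put $v=\log w$ and $h=k/w$. The $(u,v)$ system has the vector field $V=(1-hw^2,\,uh)$. On $r\le2\bar r$, the functions $V$ and $k$ and their first two derivatives are $O(K^2)$. Also $T=O(\bar r)$.

By (2.5), $\operatorname{div}(w\varrho V)=2aw\varrho$ in these coordinates, and $\log(w\varrho)=O(\bar r)$. Hence
$$
\int\operatorname{div}V\,dt=O(\bar r) \tag{3.4}
$$
over every subinterval of $[0,T]$.

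Next we bound $|V|$ from below. Where $|V|\le\delta/4$, we have $3/4\le hw^2\le5/4$ and $|u|\le\delta w^2/3$. Since $r\ge\delta$, this forces $w\ge\delta/2$, and so $h=O(1)$. As $\nabla_{u,v}\log h=O(\bar r^2)$, we get $\|DV\|=O(\bar r^2)$ at such points. Now $\dot V=DV\cdot V$ and $|V(0)|\ge1/2$. It follows that
$$
|V|\ge\tfrac\delta4\,e^{-O(\bar r^3)}\qquad\text{on }[0,T],
$$
so $1/|V|$ is moderate.

Write a solution of the planar variational equation as $\zeta_1V+\zeta_2V^\perp/|V|^2$. Then
$$
\dot\zeta_2=(\operatorname{div}V)\,\zeta_2,\qquad |\dot\zeta_1|\le2\|DV\|\,|\zeta_2|/|V|^2 .
$$
Together with (3.4), this shows that the planar linearized flow is moderate. The variation of $\theta$ follows by integration, and second variations follow by variation of constants.

Finally, $|\dot v(T)|=|u|h\ge K^{-4}$. Differentiating the equation $v(T)=v(0)$ twice gives the remaining claims, since $q/\eta$ and its reciprocal are moderate. ∎

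### 3.4. The turning angle

Well above the threshold, the searcher reverses almost exactly. We need the small overshoot $\Delta(q)=\Theta(q)-\pi$ for $q>0$.

**Lemma 3.4.** *Suppose $0<s<s_*$, and let $R_s>0$ solve $\Phi(R_s)=s$. Every $q>0$ with $|\log(q/\eta)|\le K^{3/4}$ returns. The largest radius on its excursion is $R_s+o(1)$, and*
$$
\Delta(q)\asymp K^{-1},\qquad q\Delta'(q)\asymp K^{-2}.
$$

*Proof.* Let $\sigma=\log\tan(\xi/2)$, so that $\sin\xi=\operatorname{sech}\sigma$. For $\delta/2\le r\le R_s+1$, (2.4) gives $\dot\sigma\asymp K$ and
$$
\frac{dr}{d\sigma}=\frac{r\cos\xi}{K\Gamma-1},\qquad \frac{d\psi}{d\sigma}=\frac{\operatorname{sech}\sigma}{K\Gamma-1}. \tag{3.5}
$$
The initial value is $\sigma_0=\log q+K\Phi(\delta)+O(1)$, and $-\sigma_0\asymp K$. Since $\Gamma(r,0)=r^2f(r)$, for $\sigma\le0$ we have
$$
\frac{d}{d\sigma}K\Phi(r)=1+O(e^\sigma)+O(1/K).
$$
Thus $K\Phi(r)=\sigma-\log q+O(1)$, and the trajectory reaches $\sigma=0$ at radius $R_s+o(1)$.

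After that $r$ decreases, but it stays at least $\delta$ up to time $T$. So $w=r\operatorname{sech}\sigma$ returns to $w_0$ at some $\sigma_1=-\sigma_0+O(1)$. Since $\theta=\xi+\psi$,
$$
\Delta=\int_{\sigma_0}^{\sigma_1}\frac{\operatorname{sech}\sigma}{K\Gamma-1}\,d\sigma-2\arctan e^{\sigma_0}-2\arctan e^{-\sigma_1}. \tag{3.6}
$$
Dominated convergence gives $K\Delta\to J(R_s)$.

Let $\zeta(\sigma)$ be the derivative of $r$ with respect to $\log q$ at fixed $\sigma$. The corresponding derivative of the initial radius is negligible, and that of $\sigma_0$ is $1+o(1)$. Hence $-\zeta(\sigma_0)\asymp1/K$. By (3.5), $d\zeta/d\sigma=O(1/K)\zeta$ on an interval of length $O(K)$. Therefore $-\zeta\asymp1/K$ throughout, and $\zeta(\sigma)/\zeta(0)\to1$ locally uniformly.

The equation $r\operatorname{sech}\sigma_1=w_0$ shows that $d\sigma_1/d\log q=O(1)$. So all endpoint terms in the derivative of (3.6) are negligible. Dominated convergence now gives
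$$
Kq\Delta'(q)/\zeta(0)\to J'(R_s).
$$
This limit is negative, because $R_s<R_*$. ∎

## 4. Two Distant Spots

We now restore $p$. The second spot has a negligible effect on an admissible excursion. It matters only while the searcher passes through the center of the first spot.

### 4.1. Straight passages

Call a piece of trajectory in $r\le2\bar r$ *straight* if $w$ is negligible along it. On such a piece $\kappa$ is negligible, so $\theta$ changes negligibly and $u$ can serve as the independent variable. From (2.2),
$$
\frac{dw}{du}=\big(Kuf(u)+e_1\big)w+(1+e_2)\,up, \tag{4.1}
$$
where $e_1$ and $e_2$ are negligible.

Write $u^+=\max(u,0)$. For $u_0\le t\le u$ we have $\Phi(u)-\Phi(t)\le\Phi(u^+)-\Phi(u_0^+)$. Solving (4.1) from $(u_0,w_0)$ therefore gives
$$
|w(u)|\le2|w_0|\,e^{K(\Phi(u)-\Phi(u_0))}+KP\,e^{K(\Phi(u^+)-\Phi(u_0^+))}. \tag{4.2}
$$
By continuity, a trajectory in $r\le 2\bar r$ remains straight as long as the right side of (4.2) remains negligible.

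The offset produced by one passage is described by the odd function
$$
M(\theta)=-\frac{A\eta}{b}\,d\cos\theta\,\sinh(2bd\sin\theta)\,e^{2ad\cos\theta}\,I(2d\cos\theta), \tag{4.3}
$$
where $I(z)=\int_{-1}^1e^{zu-K\Phi(u)}du$. For real $z=O(\sqrt K)$, Laplace's method gives
$$
I(z)=(1+o(1))\sqrt{\frac{2\pi e^{a^2}}{K}}\,\exp\frac{e^{a^2}z^2}{2K},\qquad \frac{I'(z)}{I(z)}=O(K^{-1/2}). \tag{4.4}
$$
If $s<\infty$, then $M/\eta$ and its first two derivatives are moderate.

**Lemma 4.1.** *Let $s<\infty$. Start at $(u_0,w_0,\theta_0)$ with $-\bar r-1\le u_0\le-\delta/2$. Suppose that $w_0$ and $e^{-K\Phi(u_0)}w_0/\eta$ are negligible. Then the trajectory is straight until it reaches $\Sigma$, where*
$$
(q/\eta,\theta)=(M(\theta_0)/\eta,\theta_0)+\text{a negligible error}.
$$
*If $\eta/w_0$ is also negligible, then the error has negligible first derivatives with respect to $(u_0,\log|w_0|,\theta_0)$.*

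*Proof.* Straightness follows from (4.2) and $\Phi(\delta)<s$. Along the arc, $p/\eta$ differs negligibly from $p(u,0,\theta_0)/\eta$. By (4.1), up to a negligible multiple of $\eta$,
$$
\begin{aligned}
q&=\int_{u_0}^{\delta}ue^{-K\Phi(u)}p(u,0,\theta_0)\,du\\
&=-\frac{A\eta}{2b}\sinh(2bd\sin\theta_0)\,e^{2ad\cos\theta_0}\int_{u_0}^\delta K\Phi'(u)\,e^{-K\Phi(u)+2du\cos\theta_0}\,du .
\end{aligned}
$$
Integrate by parts. The boundary terms are negligible, and so is the effect of changing the limits to $\pm1$. This gives (4.3).

Now keep $u$ real, and let $\log|w_0|$ and $\theta_0$ vary in complex discs of radius $1/K$. The equations are holomorphic in $(w,\theta)$. By (2.3), $p/\eta$ and its gradient remain moderate for $|w|\le1$ and $|\operatorname{Im}\theta|\le2/K$. The estimates above therefore still hold. Cauchy's inequality then gives the claim for the derivatives in $\log|w_0|$ and $\theta_0$.

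The arrival point is constant along trajectories. As operators on it,
$$
\partial_{u_0}=-\frac{d\log|w|}{du}\,\partial_{\log|w_0|}-\frac{d\theta}{du}\,\partial_{\theta_0}.
$$
In the first term the coefficient is moderate and the derivative is negligible. In the second the coefficient is negligible and the derivative is moderate. ∎

### 4.2. The return map

**Proposition 4.2.** *Let $s<\infty$ and let $q$ be admissible. The trajectory of (2.2) from $(q,\theta)\in\Sigma$ follows the single-spot excursion up to a negligible error, and then runs straight to $\Sigma$. In the coordinates $(q/\eta,\theta)$, the resulting map $F$ differs negligibly, together with its first derivatives, from*
$$
F_0(q,\theta)=\big(M(\theta+\Theta(q)),\ \theta+\Theta(q)\big).
$$

*Proof.* In the coordinates $(u,\log|w|,\theta)$, the second spot adds $(-pw,\,pu/w,\,p)$ to the vector field. Within distance $1/2$ of the excursion, we have $r\le2\bar r$ and $|w|\ge\eta e^{K\Phi(\delta)-o(K)}$. The added field and its first derivatives are therefore negligible there.

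Let $E(t)$ be the largest distance between the two solutions up to time $t\le T(q)$. Variation of constants and Lemma 3.3 give $E\le B(E^2+e_3)$, with $B$ moderate and $e_3$ negligible. Since $E$ is continuous and $E(0)=0$, it stays negligible. The two variational equations then have negligibly different coefficients. By variation of constants again, their solutions differ negligibly.

It follows that the perturbed state at time $T(q)$ agrees with the unperturbed state up to a $C^1$-negligible function of $(q/\eta,\theta)$. The unperturbed state has moderate derivatives and heading $\theta+\Theta(q)$.

At that time $u\le-\delta+o(1)$ and $|w|=\eta e^{K\Phi(\delta)+o(K)}$. So $w$ and $\eta/w$ are negligible, and so is
$$
e^{-K\Phi(u)}|w|/\eta\le e^{-K(\Phi(-\delta)-\Phi(\delta))+o(K)} .
$$
Lemma 4.1 and the chain rule complete the proof. ∎

The image of $F_0$ lies on the curve $q=M(\theta)$. On this curve $F_0$ acts as the partially defined circle map
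$$
S(\theta)=\theta+\Theta(M(\theta)).
$$

**Lemma 4.3.** *Let $s<\infty$ and $n\in\{1,2\}$. Suppose that*
$$
S^n(\theta_0)=-\theta_0\pmod{2\pi},\qquad |(S^n)'(\theta_0)|\le1-1/K.
$$
*Suppose also that each $q_j=M(S^j\theta_0)$, $0\le j<n$, returns, with $|\log(|q_j|/\eta)|\le K^{2/3}$ and $|\Theta(q_j)|\le3\pi$. Then (2.1) has a stable periodic orbit in $r<d/2$. It is symmetric about the $x$-axis and consists of arcs as in Proposition 4.2.*

*Proof.* We use the coordinates $(q/\eta,\theta)$, with suitable lifts of the angle. By Lemmas 3.1 and 3.3, each $q_j/\eta$ is the center of an interval of admissible values whose length has moderate reciprocal. There the first two derivatives of $F_0$ are moderate.

The map $-F_0^n$ fixes $z_0=(q_0/\eta,\theta_0)$. Its Jacobian $L$ at $z_0$ has eigenvalues $0$ and $-(S^n)'(\theta_0)$. Hence $(\mathrm{Id}-L)^{-1}$ is moderate. By Proposition 4.2, for a small fixed $\epsilon>0$ the map
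$$
z\mapsto z-(\mathrm{Id}-L)^{-1}\big(z+F^n(z)\big)
$$
is a contraction of the closed ball of radius $e^{-\epsilon K}$ about $z_0$.

Thus $-F^n$ has a fixed point in this ball. Its Jacobian there has negligible determinant, and its trace is negligibly close to $-(S^n)'(\theta_0)$. Both eigenvalues therefore lie inside the unit circle. By the reflection symmetry, $F^{2n}=(-F^n)^2$. So the point lies on a stable symmetric periodic orbit, along which $r\le\bar r+1<d/2$. ∎

## 5. Stable Periodic Orbits

### 5.1. An interval of separations

*Proof of Theorem 2.2.* By compactness, it suffices to treat a sequence with $s\in[s_1,s_2]$. For $\alpha\in[K^{-2},K^{-3/4}]$ put
$$
m_+(\alpha)=-M(\alpha),\qquad m_-(\alpha)=-M(\pi+\alpha).
$$
These are the sizes of the offsets acquired when heading toward and away from the second spot. By (4.3) and (4.4) they are positive, and
$$
\log\frac{m_\pm(\alpha)}{\eta}=\pm2ad+O(\log K),\qquad \frac{m_\pm'(\alpha)}{m_\pm(\alpha)}=\frac{1+o(1)}{\alpha}. \tag{5.1}
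$$
Since $\Theta$ is odd,
$$
S(\pi+\alpha)=\alpha-\Delta(m_-(\alpha)),\qquad S(\alpha)=\alpha-\pi-\Delta(m_+(\alpha)).
$$

For $(\alpha_1,\alpha_2)\in[K^{-2},K^{-3/4}]^2$, write $\Delta_-=\Delta(m_-(\alpha_1))$ and $\Delta_+=\Delta(m_+(\alpha_2))$. Lemma 3.4 and (5.1) give
$$
\Delta_++\Delta_-\asymp K^{-1},\qquad \Delta_+-\Delta_-\asymp dK^{-2}\asymp K^{-3/2}.
$$
So the continuous map
$$
(\alpha_1,\alpha_2)\mapsto\tfrac12(\Delta_++\Delta_-,\ \Delta_+-\Delta_-)
$$
sends the square into itself. By Brouwer's theorem it has a fixed point. There $\alpha_1\asymp K^{-1}$, $\alpha_2\asymp K^{-3/2}$, and
$$
S(\pi+\alpha_1)=\alpha_2,\qquad S(\alpha_2)=-(\pi+\alpha_1).
$$
Using Lemma 3.4 and (5.1) once more, we find
$$
1-S'(\pi+\alpha_1)\asymp\frac{K^{-2}}{\alpha_1}\asymp K^{-1},\qquad 1-S'(\alpha_2)\asymp\frac{K^{-2}}{\alpha_2}\asymp K^{-1/2}.
$$
Lemma 4.3 now applies with $n=2$ and $\theta_0=\pi+\alpha_1$. The largest radius of the orbit is given by Lemma 3.4. ∎

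### 5.2. The largest separations

The orbits just constructed run almost along the line joining the spots. A much larger offset is obtained at the headings $\pm\phi$, where one sensor points directly at the second spot.

Suppose $s=c$. For $|\theta|\le\pi$, (4.3) reads
$$
b|M(\theta)|=\tfrac A2\,|\cos\theta|\;d\,I(2d\cos\theta)\,\big(1-e^{-4bd|\sin\theta|}\big)\,e^{-d^2+2ld\cos(|\theta|-\phi)} .
$$
By (4.4), $d\,I(2d\cos\theta)$ converges uniformly to $\sqrt{2\pi ce^{a^2}}\exp(2ce^{a^2}\cos^2\theta)$. Therefore
$$
\max_\theta|M(\theta)|=q_*\exp\big(cK+\gamma-(d-l)^2+o(1)\big). \tag{5.2}
$$
Put $\lambda=K^{-1/3}$, so that $d\lambda^2\to0$ and $d\lambda\to\infty$. In the window $|\theta+\phi|\le2\lambda$, the function $M$ is positive and is itself given by the right side of (5.2). In that window we also have
$$
\partial_\theta\log M=-2ld\sin(\theta+\phi)+O(1),\qquad \partial_d\log M=-2d+O(1). \tag{5.3}
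$$

*Proof of Theorem 2.1(ii).* Fix $\epsilon\in(0,1/4)$ and put $\vartheta(q)=\pi-\Theta(q)/2$. This function does not depend on $d$.

By Lemmas 3.1 and 3.2, there is an interval of returning offsets $(q_-,(1+\epsilon)q_*]$ with $q_-\ge(1-\epsilon)q_*$, on which $\vartheta$ runs from $-\infty$ to a positive value. Choose a subinterval $Q$ such that $|\vartheta+\phi|\le2\lambda$ on $Q$, with $\vartheta+\phi=-2\lambda$ at the left end and $\vartheta+\phi=2\lambda$ at the right end. On $Q$ we have $0<\Theta<3\pi$ and $|\log(q/q_*)|\le2\epsilon$.

By (5.2) and (5.3), for each $q\in Q$ the equation
$$
M(\vartheta(q))=q
$$
has a unique solution $d=d(q)>l$ with $|(d-l)^2-cK-\gamma|\le3\epsilon$. It depends continuously on $q$. At this separation,
$$
S(\vartheta)=2\pi-\vartheta,\qquad S'(\vartheta)=1-2\mu(q),
$$
where
$$
\mu(q)=q\,\vartheta'(q)\,(\partial_\theta\log M)\big(\vartheta(q),d(q)\big).
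$$

By (5.3), the last factor changes sign on $Q$, so $\mu$ vanishes somewhere.

Next consider the initial part of $Q$, up to the first point where $\vartheta+\phi=-\lambda$. There the last factor is at least $1$. Across this part, $\vartheta$ increases by $\lambda$ while $\log q$ increases by less than $1$. By the mean value theorem, $\mu\ge\lambda$ at some point.

By continuity, $\mu(q)=\lambda$ for some $q\in Q$. For $d=d(q)$ we have $\log(q/\eta)=O(\sqrt K)$, so Lemma 4.3 applies with $n=1$. The resulting stable orbit persists for nearby $d$. Since $\epsilon$ was arbitrary, (ii) follows. ∎

## 6. Escape

It remains to show that larger separations trap almost nothing. The argument covers all trapped trajectories, periodic or not. A trapped trajectory has to stay away from $w=0$, and away from $w=0$ the flow expands a weighted volume.

*Proof of Theorem 2.1(i).* It suffices to treat a sequence with $d\ge l+\sqrt{cK+\gamma+\epsilon}$ and $s\in[c,\infty]$. Then $P\le e^{-(c-o(1))K}$. Fix $R_0\ge1$ with $\Phi(-R_0)>c$, and put $R_1=R_0+2$. Consider a trapped trajectory, at times late enough that $r<\bar r$ (Lemma 2.3).

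*Step 1: the trajectory never has $r=R_1$ and $u\le0$.* Suppose it does. For the next unit of time, $|r-R_1|\le1$. By (2.4), the angle $\chi=\xi-\pi$ stays in $[-\pi/2,\pi/2]$ and satisfies
$$
\tfrac{d}{dt}|\chi|\le-c_1K|\chi|+P
$$
almost everywhere, for a constant $c_1>0$. At the end of this time, $w$ is negligible and $u\le-R_0$.

By (4.2), the trajectory then runs straight to $\Sigma$ and arrives with
$$
|q|\le2e^{-K\Phi(-R_0)}+KP .
$$
If $s>c$, this is $o(q_*)$. If $s=c$, Lemma 4.1 and (5.2) give $|q|\le(e^{-\epsilon}+o(1))q_*$. In either case Lemma 3.2(i) carries the trajectory to $r=\bar r$, a contradiction.

Thus every late crossing of $r=R_1$ is strictly outward. From some time on, either $r<R_1$ always or $R_1<r<\bar r$ always.

*Step 2: from then on, $|w|$ is bounded below.* Fix
$$
0<\epsilon_1<\min\{c-\Phi(R_1+1),\ \Phi(1)\},
$$
and put $w_\flat=e^{-(c-\epsilon_1)K}$. Then $P/w_\flat$ is negligible. Suppose the trajectory passes through a state $(u_0,w_0)$ with $|w_0|<w_\flat$. By (4.2),
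$$
|w(u)|\le3w_\flat\,e^{K(\Phi(u^+)-\Phi(u_0^+))}.
$$
This bound is negligible for $u\le R_1+1$. If $u_0\ge1$, it is negligible for all $u\le\bar r$.

In the case $r<R_1$, the trajectory therefore reaches $u=R_1+1$. In the case $R_1<r<\bar r$, we have $|u_0|\ge1$. If $u_0<0$, the trajectory passes negligibly close to the origin, and if $u_0>0$ it reaches $r=\bar r$. Each outcome is a contradiction, so $|w|\ge w_\flat$.

*Step 3: volume.* Every trapped trajectory eventually stays in the compact set
$$
N=\{r\le\bar r,\ |w|\ge w_\flat\}.
$$
On $N$, (2.5) gives
$$
\varrho^{-1}\operatorname{div}(\varrho X)=2a+O(\bar rP/w_\flat)\ge a .
$$
Let $\varphi_t$ be the flow, and let $N_\infty$ be the compact set of points whose forward orbits stay in $N$. Since $\varphi_1(N_\infty)\subset N_\infty$, Liouville's formula gives
$$
e^{a}\int_{N_\infty}\varrho\ \le\int_{\varphi_1(N_\infty)}\varrho\ \le\int_{N_\infty}\varrho<\infty .
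$$
Hence $N_\infty$ has measure zero. The trapped initial conditions lie in $\bigcup_{n\ge0}\varphi_{-n}(N_\infty)$, which also has measure zero. ∎

**Remark 6.1.** For $s>c$, Steps 1–3 use nothing about the second spot except the size of $P$. They therefore apply to any smooth added landscape whose values and gradient are at most $e^{-(c+\epsilon)K}$ in size on $r\le2\bar r+l$. For large $\beta$, no such addition keeps a positive-measure set of trajectories in $r<\bar r$. By Theorem 2.1(ii), the exponent $c$ cannot be lowered.

## 7. Discussion

For two Gaussian spots and large sensitivity, we have found how far the stabilization observed in [9] can reach. A spot by itself can turn the searcher back only from within $2\sqrt{\log K}$, yet it can hold the searcher at another spot from a distance of about $\sqrt{cK}$. The amplitude of the remote spot enters only through the term $\log A$ in $\gamma$. The amplitude of the near spot multiplies $\beta$, so the range grows like its square root.

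The theorems are asymptotic, and we have not estimated how large $\beta$ must be. It is still instructive to evaluate the formulas at the parameters $l=0.5$, $\phi=1$, $\beta=20$ of [9]. These give $c\approx0.297$ and $s_*\approx0.21$.

| Amplitudes (near, remote) | $K$ | $\sqrt{s_*K}$ | $l+\sqrt{cK+\gamma}$ | Computed in [9, Figs. 13, 14] |
|---|---|---|---|---|
| 1, 1 | 28 | 2.4 | 3.3 | stable symmetric orbit in a narrow range near $d=2.5$ |
| 5, 1 | 141 | 5.5 | 6.8 | trapping at $d=5$, escape at $d=10$ |

The computed behavior occurs on the predicted scales. For this sensor geometry, Theorem 2.2 asymptotically covers a fraction $\sqrt{s_*/c}\approx0.85$ of the full range.

The formula also identifies the best sensor geometry for this effect. We have
$$
cK/\beta=4be^{-b^2}c<\sqrt{2/e},
$$
and the bound is approached as $a\to0$ with the sensors a distance $2b=\sqrt2$ apart. The same spacing appears in [9] as the limiting optimum for long sensors on a straight trail.

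Several questions remain. We have not classified the separations between $\sqrt{s_*K}$ and the threshold, and we have not treated trajectories that travel back and forth between the spots. The model is also noise free. Because the decisive offset is exponentially small, we expect weak heading noise to be able to play the part of the remote spot and to produce long residence times at an isolated source. Finding the law of those times is a natural next step.

## References

[1] V. S. Afraimovich and L. P. Shilnikov, *The ring principle in problems of interaction between two self-oscillating systems*, J. Appl. Math. Mech., 41 (1977).

[2] V. Calenbuhr and J.-L. Deneubourg, *A model for osmotropotactic orientation (I)*, J. Theoret. Biol., 158 (1992), pp. 359–393.

[3] P. De Maesschalck and S. Schecter, *The entry-exit function and geometric singular perturbation theory*, J. Differential Equations, 260 (2016), pp. 6697–6715; arXiv:1511.01815.

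[4] T. Erneux and P. Mandel, *Imperfect bifurcation with a slowly-varying control parameter*, SIAM J. Appl. Math., 46 (1986), pp. 1–15.

[5] M. Louis, T. Huber, R. Benton, T. P. Sakmar, and L. B. Vosshall, *Bilateral olfactory sensory input enhances chemotaxis behavior*, Nat. Neurosci., 11 (2008), pp. 187–199.

[6] R. Rajan, J. P. Clement, and U. S. Bhalla, *Rats smell in stereo*, Science, 311 (2006), pp. 666–670.

[7] I. Rañó, *A systematic analysis of the Braitenberg vehicle 2b for point-like stimulus sources*, Bioinspir. Biomim., 7 (2012), 036015.

[8] I. Rañó, *Results on the convergence of Braitenberg vehicle 3a*, Artif. Life, 20 (2014), pp. 223–235.

[9] N. Riman, J. D. Victor, S. D. Boie, and B. Ermentrout, *The dynamics of bilateral olfactory search and navigation*, SIAM Rev., 63 (2021), pp. 100–120; arXiv:2008.03358.

[10] S. Saha, S. Ramaswamy, and R. Golestanian, *Pairing, waltzing and scattering of chemotactic active colloids*, New J. Phys., 21 (2019), 063006; arXiv:1901.02485.

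[11] Q. Wang and W. Ott, *Dissipative homoclinic loops of two-dimensional maps and strange attractors with one direction of instability*, Comm. Pure Appl. Math., 64 (2011), pp. 1439–1496.
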